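# Maximizing Monotone Lattice Submodular Functions over Discrete Polymatroids: A Tight Convex Envelope Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Without diminishing returns, a monotone lattice submodular function $f$ on $\{0,\dots,k-1\}^n$ cannot be maximized over a discrete polymatroid within any constant factor. We give a guarantee that adapts to the shape of $f$. Let $f(\mathbf 0)=0$, let $\mathbf y$ be any feasible point, and let $\breve f_{\mathbf y}$ be the convex envelope of $f$ on the box $[\mathbf 0,\mathbf y]$. With $\mathrm{poly}(n,\log k,1/\varepsilon)$ value and membership queries, our randomized algorithm finds a feasible point of expected value at least $\int_0^1\breve f_{\mathbf y}(u\mathbf y)\,du-\varepsilon\,\mathrm{OPT}$. When $k$ may grow with $n$, this bound is tight for every Lipschitz convex shape of the integrand: exceeding it by $\varepsilon\,\mathrm{OPT}$ takes exponentially many queries. In particular, $1/(p+1)$ is the optimal ratio for monotone submodular objectives that are convex and homogeneous of degree $p\ge1$, and $1/2$ is the optimal ratio for maximizing an inner product over two polymatroids.

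## 1. Introduction

Submodular functions on the integer lattice model decisions in which each element is given an amount, as in budget allocation (Soma et al., 2014) and sensor placement with power levels (Soma and Yoshida, 2015). Such a function is *DR-submodular* if it is also concave along every coordinate. Monotone DR-submodular functions can be maximized over a polymatroid within a factor $1-1/e-\varepsilon$ (Soma and Yoshida, 2018; Ene and Nguyen, 2016). For a single budget, this ratio is attainable without concavity as well (Soma et al., 2014; Feldman and Karbasi, 2020).

Sahin, Buhmann and Krause (2020) asked what can be guaranteed for general lattice submodular functions under a *discrete polymatroid* constraint. For monotone functions with $n$ coordinates and $k$ levels, they obtain the value $(1-1/e)\mathrm{OPT}-\lambda(nk^2/4+n)$, where $\lambda$ is the largest second difference along a coordinate. This error term exceeds $\mathrm{OPT}$ already for $f(\mathbf x)=\max_i x_i$.

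Other work gives partial answers. The problem reduces to submodular matroid $(k-1)$-parity, for which Singer and Thiery (2026) achieve a ratio of about $2/k$. It also contains $(k-1)$-set packing, so the order $1/k$ is best possible in the worst case unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Lee et al., 2024). These bounds do not tell us which objectives allow a ratio independent of $k$. For one family of objectives with increasing returns, the weighted Euclidean norms, Goemans et al. (2009) give a logarithmic approximation.

We give a guarantee for every normalized monotone lattice submodular function, together with a matching lower bound. Our contributions are the following.

- We give a polynomial-time algorithm that attains the average of the convex envelope of $f$ along the segment from $\mathbf 0$ to an optimum, up to $\varepsilon\,\mathrm{OPT}$ (Theorem 1). It needs no parameter of $f$.
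- For every Lipschitz convex profile of the envelope along this segment, we show that doing better requires exponentially many queries. The hard instances have $k=n^2+1$ (Theorem 2).
- We deduce exact thresholds for convex homogeneous objectives. These include $1/2$ for monotone submodular norms and for bilinear maximization over two polymatroids (Corollaries 1.1 and 2.1).

## 2. Problem Setting

Let $|V|=n$ and $\mathcal X=\{0,\dots,k-1\}^V$. We write $\mathbf e_i$ for the unit vectors, $\mathbf x(S)=\sum_{i\in S}x_i$ and $|\mathbf x|=\mathbf x(V)$. A function $f:\mathcal X\to\mathbb R$ is *lattice submodular* if for all $\mathbf x,\mathbf y\in\mathcal X$,
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y).\tag{1}$$
Throughout, $f$ is lattice submodular and monotone, with $f(\mathbf 0)=0$.

Put $f(\mathbf v\mid\mathbf z)=f(\mathbf z\vee\mathbf v)-f(\mathbf z)$. For $\mathbf z\le\mathbf z'$, applying (1) to $\mathbf z\vee\mathbf v$ and $\mathbf z'$ and using monotonicity gives
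$$f(\mathbf v\mid\mathbf z)\ge f(\mathbf v\mid\mathbf z').\tag{2}$$
Adding the coordinates of $\mathbf x$ to $\mathbf z$ one at a time then gives
$$f(\mathbf z)+\sum_{i\in V}f(x_i\mathbf e_i\mid\mathbf z)\ge f(\mathbf x).\tag{3}$$

**Discrete Polymatroids**

A *discrete polymatroid* (Herzog and Hibi, 2002) is a nonempty down-closed set $\mathcal M\subseteq\mathcal X$ with the following exchange property. Whenever $\mathbf x,\mathbf y\in\mathcal M$ and $|\mathbf x|<|\mathbf y|$, some $i$ with $x_i<y_i$ has $\mathbf x+\mathbf e_i\in\mathcal M$. If $R$ is an integer-valued monotone submodular set function with $R(\emptyset)=0$, then $\{\mathbf x\in\mathcal X:\mathbf x(S)\le R(S)\text{ for all }S\}$ is a discrete polymatroid. We access $f$ through a value oracle and $\mathcal M$ through a membership oracle.

**Examples:** The following functions are monotone and lattice submodular, but in general not DR-submodular. All three are convex and positively homogeneous.

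- The sensor placement objective $\sum_c\max_i a_{ci}x_i^p$, where $a_{ci}\ge0$ and $p\ge1$.
- Any weighted $\ell_p$ norm.
- The Lovász extension $\hat h(\mathbf x)=\int_0^\infty h(\{i:x_i>\tau\})\,d\tau$ of a monotone submodular set function $h$ with $h(\emptyset)=0$ (Lovász, 1983).

The last function equals $\max\{\langle\mathbf x,\mathbf w\rangle:\mathbf w\in P(h)\}$, where $P(h)$ is the polymatroid with rank function $h$. Maximizing it over $\mathcal M$ is therefore bilinear maximization over two polymatroids.

## 3. Maximizing Over a Discrete Polymatroid

Our problem is to approximate
$$\mathrm{OPT}=\max\{f(\mathbf x):\mathbf x\in\mathcal M\}.$$
We first define the benchmark. Next, we describe a greedy rule that turns any list of requests into a feasible point. We then learn a distribution over request lists whose outcome meets the benchmark. Finally, we evaluate the benchmark for several classes of functions.

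### 3.1. The Convex Envelope and its Profile

For $\mathbf y\in\mathcal X$ and a real vector $\mathbf z\in[\mathbf 0,\mathbf y]$, let
$$\breve f_{\mathbf y}(\mathbf z)=\min\{\mathbb E f(\mathbf X):\ \mathbf X\text{ a random integer vector in }[\mathbf 0,\mathbf y],\ \mathbb E\mathbf X=\mathbf z\}.$$
This is the largest convex function on the box that is at most $f$ at the integer points. It is polyhedral. Our benchmark is
$$A_f(\mathbf y)=\int_0^1\breve f_{\mathbf y}(u\mathbf y)\,du.\tag{4}$$
The integrand is convex and nondecreasing, and it runs from $0$ to $f(\mathbf y)$. After division by $f(\mathbf y)$, we call it the *profile* of $f$ at $\mathbf y$. The envelope appears only in the analysis.

### 3.2. Serving Requests

A *request* $q=(i,\ell,b)$ asks for $\ell\in\mathbb Z_+$ units of coordinate $i$ and bids $b\ge0$ per unit. Each request also has a round number.

To *serve* a list $Q$, start from $\mathbf 0$ and take the requests in order of decreasing bid, breaking ties by round number. Each request raises its coordinate by as many units as $\mathcal M$ allows, up to $\ell$. This amount is its *share*, and binary search finds it. This is the greedy algorithm of Edmonds (1970).

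Let $\mathbf x(Q)\in\mathcal M$ be the resulting point. Let $W(Q)$ be the sum of bid times share over all requests, and let $W(q\mid Q)=W(Q+q)-W(Q)$.

**Proposition 1.** *For every list $Q$:*

1. *Adding a request $q=(i,\ell,b)$ increases no other share, and $0\le W(q\mid Q)\le b\ell$.*
2. *If $\mathbf y\in\mathcal M$ and $q_i=(i,\ell_i,b_i)$ with $\ell_i\ge y_i$ for all $i\in V$, then $W(Q)+\sum_iW(q_i\mid Q)\ge\langle\mathbf b,\mathbf y\rangle$.*

The first property is an analogue of monotonicity for contention resolution schemes (Chekuri et al., 2014).

### 3.3. Learning the Bids

**Parameters:** Fix $\varepsilon\in(0,1)$ and let $\Delta=\max\{f(\ell\mathbf e_i):\ell\mathbf e_i\in\mathcal M\}$, which binary search computes. By (3), $\Delta\le\mathrm{OPT}\le n\Delta$, so we may assume $\Delta>0$. Set
$$\theta=\frac\varepsilon n,\qquad T=\Big\lceil\frac{\ln(1/\varepsilon)}\theta\Big\rceil,\qquad u_t=(1-\theta)^{T-t},\qquad B=\frac{2n\Delta}\varepsilon.$$
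Then $u_0\le\varepsilon$, $u_T=1$ and $\theta u_t=u_t-u_{t-1}$.

A *label* is a pair $(\ell,s)$ of a level and a slope. The label set $\Lambda$ consists of $(0,0)$ and all pairs such that

- $\ell=\lfloor(1+\varepsilon^2)^j\rfloor$ for an integer $0\le j\le\lceil\log_{1+\varepsilon^2}k\rceil$, and
- $s\ell$ is a multiple of $\varepsilon\Delta/n$ in $[0,B]$.

Thus $|\Lambda|=O(n^2\varepsilon^{-4}\log k)$.

**Sampling:** A *table* $\boldsymbol\rho$ specifies a distribution $\rho_{t,i}$ on $\Lambda$ for each round $t\in\{1,\dots,T\}$ and each $i\in V$. To draw $Q\sim\boldsymbol\rho$, treat the rounds independently. Round $t$ is empty with probability $1-\varepsilon$. Otherwise, draw $i$ uniformly and $(\ell,s)\sim\rho_{t,i}$, and issue the request $(i,\ell,u_ts)$. Each coordinate is thus chosen with probability $\theta$ per round.

**Scores:** Let $Q^{-t}$ be $Q$ without round $t$, and let $Q_{<t}$ consist of the rounds before $t$. Serve $Q^{-t}$ and define $\mathbf z_t\in\mathcal M$ as follows: its $i$th coordinate is the largest share of a request for $i$ from a round before $t$, or $0$ if there is no such request.

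For a coordinate $i$ and a label $a=(\ell,s)$, let $q=(i,\ell,u_ts)$ be the corresponding request of round $t$. Let $Y_{t,i}(a)$ be its share in $Q^{-t}+q$. Its score is
$$G_{t,i}(a)=f\big(Y_{t,i}(a)\,\mathbf e_i\mid\mathbf z_t\big)-s\,Y_{t,i}(a)+W(q\mid Q_{<t}).\tag{5}$$

The score uses two different orders. Capacity is assigned in the order of the bids, while value is credited in the order of the rounds. In particular, $\mathbf z_t$ records what the earlier requests keep after competing with the later ones.

---

**Algorithm 1** Maximization by Learned Bids

**Input:** oracles for $f$ and $\mathcal M$, and $\varepsilon\in(0,1)$

1. Set $J=\lceil18n^4\varepsilon^{-4}\ln|\Lambda|\rceil$ and $\eta=\sqrt{8\ln|\Lambda|/J}\,/(3B)$. Make every $\rho_{t,i}$ uniform.
2. Repeat $J$ times:
   - Draw $Q\sim\boldsymbol\rho$ and record $\mathbf x(Q)$.
   - Compute all scores (5) for this $Q$.
   - Multiply each $\rho_{t,i}(a)$ by $\exp(\eta G_{t,i}(a))$ and renormalize.

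**Output:** the recorded point of largest value

---

Running one learner per step follows Streeter and Golovin (2008). The weights $u_t$ are those that arise in the analysis of continuous greedy (Calinescu et al., 2011).

For the analysis, we associate with each table $\boldsymbol\rho$ an affine function of a second table $\boldsymbol\rho'$:
$$U_{\boldsymbol\rho}(\boldsymbol\rho')=\sum_{t=1}^T\theta u_t\;\mathbb E_{Q\sim\boldsymbol\rho}\Big[f(\mathbf z_t)+W(Q_{<t})+\sum_{i,a}\rho'_{t,i}(a)\,G_{t,i}(a)\Big].\tag{6}$$

**Proposition 2.** *Every table satisfies $U_{\boldsymbol\rho}(\boldsymbol\rho)\le\mathbb E_{Q\sim\boldsymbol\rho}f(\mathbf x(Q))+\varepsilon\,\mathrm{OPT}$.*

**Proposition 3.** *For every $\mathbf y\in\mathcal M$ there is a table $\boldsymbol\rho^*$ such that $U_{\boldsymbol\rho}(\boldsymbol\rho^*)\ge A_f(\mathbf y)-4\varepsilon\,\mathrm{OPT}$ for all tables $\boldsymbol\rho$.*

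In Proposition 2, the terms involving bids cancel exactly. In Proposition 3, round $t$ uses the slopes of a hyperplane that supports the envelope near $u_t\mathbf y$. Multiplicative weights closes the gap between the two quantities.

**Theorem 1.** *Let $f$ be a monotone lattice submodular function with $f(\mathbf 0)=0$, and let $\mathcal M$ be a discrete polymatroid. Algorithm 1 uses $\mathrm{poly}(n,\log k,1/\varepsilon)$ oracle calls and arithmetic operations, and it returns $\mathbf x\in\mathcal M$ with*
$$\mathbb Ef(\mathbf x)\ \ge\ \max_{\mathbf y\in\mathcal M}\int_0^1\breve f_{\mathbf y}(u\mathbf y)\,du\ -\ 6\varepsilon\,\mathrm{OPT}.$$

Appendix A proves the three propositions and the theorem.

### 3.4. Convex Objectives and Distance to DR-submodularity

If $f$ is the restriction of a convex function $g$, then $\breve f_{\mathbf y}\ge g$ on $[\mathbf 0,\mathbf y]$. Taking $\mathbf y$ to be an optimal point $\mathbf x^*$ gives the following.

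**Corollary 1.1.** *Suppose that $f$ is also the restriction of a convex function $g$. Then*
$$\mathbb Ef(\mathbf x)\ge\int_0^1g(u\mathbf x^*)\,du-6\varepsilon\,\mathrm{OPT}.$$
*If $g$ is positively homogeneous of degree $p\ge1$,en the approximation ratio is at least $\frac1{p+1}-6\varepsilon$.*

This covers the examples of Section 2, with ratios independent of $n$, $k$ and $\lambda$.

For general $f$, the benchmark can be bounded through the usual measures of distance to DR-submodularity. Let $\lambda\ge0$ be an upper bound on all second differences $f(\mathbf x+2\mathbf e_i)-2f(\mathbf x+\mathbf e_i)+f(\mathbf x)$. Let $\beta\in[0,1]$ be a lower bound on the DR-ratio (Kuhnle et al., 2018), meaning that
$$f(\mathbf x+\mathbf e_i)-f(\mathbf x)\ge\beta\,\big(f(\mathbf x'+\mathbf e_i)-f(\mathbf x')\big)\quad\text{whenever }\mathbf x\le\mathbf x'.$$

**Proposition 4.** *For every $\mathbf y\in\mathcal X$,*
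$$A_f(\mathbf y)\ \ge\ \max\Big\{\ \frac12\int_0^1f(\lceil u\mathbf y\rceil)\,du,\quad\frac{f(\mathbf y)}2-\frac{\lambda\|\mathbf y\|^2}{12},\quad\frac{\sqrt\beta}{1+\sqrt\beta}\,f(\mathbf y)\ \Big\}.$$

The proof is in Appendix B. By the first bound, the ratio is always at least $\frac1{2(k-1)}-6\varepsilon$. This has the optimal order in $k$, although the constant of Singer and Thiery (2026) is better. The second bound has a smaller leading constant than that of Sahin et al. (2020), but its error involves only the coordinates that $\mathbf y$ uses.

Since $A_{f+f'}\ge A_f+A_{f'}$, the bounds can be applied separately to summands that the algorithm never sees. For example, a normalized monotone DR-submodular function plus a monotone submodular norm is maximized within $\frac12-6\varepsilon$.

## 4. A Matching Lower Bound

We now show that the integral in Theorem 1 cannot be increased for any Lipschitz profile.

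**Theorem 2.** *Let $\varphi:[0,1]\to[0,1]$ be convex and Lipschitz, with $\varphi(0)=0$ and $\varphi(1)=1$, and let $\varepsilon>0$. There is $\kappa>0$ such that, for infinitely many $n$ and $k=n^2+1$, some distribution over instances $(f,\mathcal M)$ has the following properties.*

1. *The function $f$ is monotone, lattice submodular and the restriction of a convex function.*
2. *$\mathrm{OPT}=1$, and the profile at some optimal point is at least $\varphi$, with equality at all multiples of $1/(k-1)$.*
3. *Every randomized algorithm that makes at most $2^{\kappa n}$ value and membership queries and outputs $\mathbf x\in\mathcal M$ has $\mathbb Ef(\mathbf x)\le\int_0^1\varphi(u)\,du+\varepsilon$.*

The proof is in Appendix C. It starts from a set function $h$ with a hidden optimum, in the manner of Nemhauser and Wolsey (1978) and Vondrák (2013). We use the same $h$ twice. It defines the polymatroid, and it defines the objective through $f(\mathbf x)=\hat h\big(\varphi(\mathbf x/(k-1))\big)$, with $\varphi$ applied to each coordinate.

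The lower bound holds even when $h$ can be queried directly. For $\varphi(u)=u^p$ the objective is homogeneous of degree $p$, and for $p=1$ it is a multiple of $\hat h$. Together with Corollary 1.1, this gives exact thresholds.

**Corollary 2.1.** *Consider algorithms that make polynomially many queries, with $k$ part of the input.*

1. *For fixed $p\ge1$, the supremum of the achievable ratios for monotone, lattice submodular, convex objectives that are homogeneous of degree $p$ is $1/(p+1)$.*
2. *For $\max\{\langle\mathbf x,\mathbf w\rangle:\mathbf x\in\mathcal M,\ \mathbf w\in P(h)\}$, with a value oracle for $h$, this supremum is $1/2$.*

## 5. Conclusion

For monotone lattice submodular maximization over a discrete polymatroid, the area under the envelope profile is achievable in polynomial time. No guarantee that depends only on the profile can improve on it for any Lipschitz profile.

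Additional structure can still help. DR-submodular functions have a linear profile, so Theorem 1 gives $1/2$ where $1-1/e$ is achievable. By Theorem 2, that improvement does not extend to all functions with a linear profile. We have not treated non-monotone objectives, and we do not know whether the factor $\frac12$ in the guarantee $\frac12\int_0^1f(\lceil u\mathbf y\rceil)\,du$ is best possible.

## A. Proof of Theorem 1

### A.1. Proof of Proposition 1

For $\mathbf d\in\mathbb Z_+^V$, let $r(\mathbf d)=\max\{|\mathbf x|:\mathbf x\in\mathcal M,\ \mathbf x\le\mathbf d\}$. By the exchange property, every point of $\mathcal M$ that is maximal below $\mathbf d$ has size $r(\mathbf d)$.

The increment $r(\mathbf d+\mathbf e_i)-r(\mathbf d)$ is $0$ or $1$, and we claim that it is nonincreasing in $\mathbf d$. Suppose that it is $0$ and that $\mathbf d'\ge\mathbf d$. Take $\mathbf x$ maximal below $\mathbf d$, so that $\mathbf x+\mathbf e_i\notin\mathcal M$. Extend $\mathbf x$ to a point $\mathbf x'$ that is maximal below $\mathbf d'$. Then $\mathbf x'+\mathbf e_i\notin\mathcal M$, so $\mathbf x'$ is also maximal below $\mathbf d'+\mathbf e_i$. The increment at $\mathbf d'$ is therefore $0$.

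While a list is served, the current point is maximal below the total demand $\mathbf d$ processed so far. Indeed, a coordinate falls short of its demand only when it cannot be raised, and it then stays blocked. So the next request $(i,\ell,b)$ has share $r(\mathbf d+\ell\mathbf e_i)-r(\mathbf d)$. An additional request can only increase this $\mathbf d$, so it cannot increase this share.

Let $\mathbf d_\tau$ be the total demand of the requests of $Q$ whose bid exceeds $\tau$. These requests are served first, so their shares sum to $r(\mathbf d_\tau)$. Hence
$$W(Q)=\int_0^\infty r(\mathbf d_\tau)\,d\tau,\qquad W(q\mid Q)=\int_0^b\big[r(\mathbf d_\tau+\ell\mathbf e_i)-r(\mathbf d_\tau)\big]\,d\tau\in[0,b\ell].$$

For the second statement, let $S_\tau=\{i:b_i>\tau\}$. Since the increments of $r$ are nonincreasing,
$$r(\mathbf d_\tau)+\sum_{i\in S_\tau}\big[r(\mathbf d_\tau+\ell_i\mathbf e_i)-r(\mathbf d_\tau)\big]\ \ge\ r\Big(\mathbf d_\tau+\sum_{i\in S_\tau}\ell_i\mathbf e_i\Big)\ \ge\ \mathbf y(S_\tau).$$
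The last step holds because the restriction of $\mathbf y$ to $S_\tau$ is in $\mathcal M$. Integrating over $\tau\ge0$ proves the statement. ∎

### A.2. Proof of Proposition 2

Since $u_{t-1}=(1-\theta)u_t$, every sequence with $c_0=0$ satisfies
$$\sum_{t=1}^Tu_t\big[\theta c_{t-1}+(c_t-c_{t-1})\big]=\sum_{t=1}^T\big(u_tc_t-u_{t-1}c_{t-1}\big)=c_T.\tag{7}$$
Round $t$ selects the pair $(i,a)$ with probability $\theta\rho_{t,i}(a)$, independently of $Q^{-t}$. We split $U_{\boldsymbol\rho}(\boldsymbol\rho)$ into three parts.

*The terms containing $W$.* Let $c_t=\mathbb EW(Q_{<t+1})$. Then
$$c_t-c_{t-1}=\theta\sum_{i,a}\rho_{t,i}(a)\,\mathbb EW(q\mid Q_{<t}).$$
By (7), these terms sum to $\mathbb EW(Q)$.

*The terms $-sY$.* Their sum is
$$-\sum_t\sum_{i,\,a=(\ell,s)}\theta\rho_{t,i}(a)\cdot u_ts\cdot\mathbb EY_{t,i}(a).$$
Here $u_ts$ is the bid of the request, and $Y_{t,i}(a)$ is its share if it is selected. The sum is thus $-\mathbb EW(Q)$, which cancels the first part.

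*The terms containing $f$.* Serve the whole list $Q$. Let the $i$th coordinate of $\mathbf v_t$ be the largest share of a request for $i$ from rounds $1,\dots,t$, or $0$ if there is none. Now let $c_t=\mathbb Ef(\mathbf v_t)$.

Proposition 1 gives $\mathbf v_{t-1}\le\mathbf z_t$. If round $t$ selects $(i,a)$, then $\mathbf v_t=\mathbf v_{t-1}\vee Y_{t,i}(a)\mathbf e_i$. By (2),
$$c_t-c_{t-1}\ \ge\ \theta\sum_{i,a}\rho_{t,i}(a)\,\mathbb Ef\big(Y_{t,i}(a)\mathbf e_i\mid\mathbf z_t\big).$$

If round $t$ is empty, which has probability $1-\varepsilon$, then $\mathbf z_t=\mathbf v_{t-1}$. In all cases $f(\mathbf z_t)\le\mathrm{OPT}$. Therefore $\mathbb Ef(\mathbf z_t)\le c_{t-1}+\varepsilon\,\mathrm{OPT}$.

By (7) and $\sum_t\theta u_t\le1$, the terms containing $f$ sum to at most $c_T+\varepsilon\,\mathrm{OPT}$. Finally, $\mathbf v_T\le\mathbf x(Q)$, so $c_T\le\mathbb Ef(\mathbf x(Q))$. ∎

### A.3. Proof of Proposition 3

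Fix a round $t$, and put $u=u_t$ and $\mathbf w=(1-\varepsilon)u\mathbf y$.

*Choosing slopes.* The envelope is polyhedral, so there is a vector $\boldsymbol\sigma$, which we take to be zero wherever $y_i=0$, such that
$$f(\mathbf x)\ge\breve f_{\mathbf y}(\mathbf w)+\langle\boldsymbol\sigma,\mathbf x-\mathbf w\rangle\quad\text{for all }\mathbf x\in\mathcal X\text{ with }\mathbf x\le\mathbf y.\tag{8}$$
We may assume $\boldsymbol\sigma\ge\mathbf 0$. To see this, obtain $\mathbf x'$ from $\mathbf x$ by setting the coordinates with $\sigma_i<0$ to zero. Then $f(\mathbf x)\ge f(\mathbf x')$ and $\langle\boldsymbol\sigma,\mathbf x'-\mathbf w\rangle\ge\langle\boldsymbol\sigma\vee\mathbf 0,\mathbf x-\mathbf w\rangle$. So (8) also holds for $\boldsymbol\sigma\vee\mathbf 0$.

Taking $\mathbf x=\mathbf y$ in (8) and using $\mathbf y-\mathbf w\ge\varepsilon\mathbf y$ gives
$$\langle\boldsymbol\sigma,\mathbf y\rangle\le\mathrm{OPT}/\varepsilon.\tag{9}$$

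*Rounding to labels.* If $y_i=0$, let $a_i=(\ell_i,s_i)=(0,0)$. Otherwise, choose a permitted level with $y_i\le\ell_i\le(1+\varepsilon^2)y_i$. By (9), $\sigma_i\ell_i\le B$. Round $\sigma_i\ell_i$ down to a multiple $s_i\ell_i$ of $\varepsilon\Delta/n$, and let $a_i=(\ell_i,s_i)$. Let $\rho^*_{t,i}$ be the point mass at $a_i$. This choice does not depend on $\boldsymbol\rho$.

For every $\mathbf x\in\mathcal X$ with $\mathbf x\le\boldsymbol\ell$, monotonicity together with (8) and (9) gives
$$\begin{aligned}
f(\mathbf x)-\langle\mathbf s,\mathbf x\rangle
&\ge f(\mathbf x\wedge\mathbf y)-\langle\boldsymbol\sigma,\mathbf x\wedge\mathbf y\rangle-\langle\boldsymbol\sigma,\boldsymbol\ell-\mathbf y\rangle\\
&\ge\breve f_{\mathbf y}(\mathbf w)-\langle\boldsymbol\sigma,\mathbf w\rangle-\varepsilon\,\mathrm{OPT}.
\end{aligned}$$
Also $u\langle\mathbf s,\mathbf y\rangle\ge u\langle\boldsymbol\sigma,\mathbf y\rangle-\varepsilon\Delta\ge\langle\boldsymbol\sigma,\mathbf w\rangle-\varepsilon\,\mathrm{OPT}$. Adding the two inequalities,
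$$f(\mathbf x)-\langle\mathbf s,\mathbf x\rangle+u\langle\mathbf s,\mathbf y\rangle\ \ge\ \breve f_{\mathbf y}(\mathbf w)-2\varepsilon\,\mathrm{OPT}.\tag{10}$$

*Bounding round $t$.* Fix any outcome $Q$, and let $\mathbf Y=(Y_{t,i}(a_i))_{i\in V}$. This vector need not be in $\mathcal M$, but it is in $\mathcal X$ and satisfies $\mathbf Y\le\boldsymbol\ell$. With $q_i=(i,\ell_i,us_i)$, inequality (3) and Proposition 1 give
$$f(\mathbf z_t)+\sum_if(Y_i\mathbf e_i\mid\mathbf z_t)\ge f(\mathbf Y),\qquad W(Q_{<t})+\sum_iW(q_i\mid Q_{<t})\ge u\langle\mathbf s,\mathbf y\rangle.$$
For $\boldsymbol\rho'=\boldsymbol\rho^*$, the bracket in (6) is therefore at least the left side of (10) at $\mathbf x=\mathbf Y$.

*Summing over the rounds.* The function $u\mapsto\breve f_{\mathbf y}(u\mathbf y)$ is nondecreasing with values in $[0,\mathrm{OPT}]$, and $u_0\le\varepsilon$. Thus
$$\begin{aligned}
U_{\boldsymbol\rho}(\boldsymbol\rho^*)+2\varepsilon\,\mathrm{OPT}
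&\ge\sum_t(u_t-u_{t-1})\,\breve f_{\mathbf y}\big((1-\varepsilon)u_t\mathbf y\big)
\ \ge\ \int_\varepsilon^1\breve f_{\mathbf y}\big((1-\varepsilon)u\mathbf y\big)\,du\\
&\ge\int_{\varepsilon(1-\varepsilon)}^{1-\varepsilon}\breve f_{\mathbf y}(u\mathbf y)\,du
\ \ge\ A_f(\mathbf y)-2\varepsilon\,\mathrm{OPT}.\qquad∎
\end{aligned}$$

### A.4. Completing the Proof

We use the standard regret bound for multiplicative weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Consider any sequence of $J$ gain vectors on $\Lambda$ with entries in an interval of length $D$. With rate $\sqrt{8\ln|\Lambda|/J}/D$, the average gain of the learner is at least that of any fixed distribution minus $D\sqrt{\ln|\Lambda|/(2J)}$.

The first term of (5) lies in $[0,\Delta]$. Both $sY_{t,i}(a)$ and $W(q\mid Q_{<t})$ lie in $[0,B]$. All scores therefore lie in $[-B,2B]$, and we take $D=3B$.

Fix $\mathbf y\in\mathcal M$ and the table $\boldsymbol\rho^*$ of Proposition 3. Let $\boldsymbol\rho^j$ and $Q^j$ be the table and the list of iteration $j$. Multiply the regret bound of learner $(t,i)$ by $\theta u_t$, sum over $t$ and $i$, and take expectations.

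Given the past, $Q^j\sim\boldsymbol\rho^j$. The terms $f(\mathbf z_t)+W(Q_{<t})$ of (6) cancel in the difference of two values of $U_{\boldsymbol\rho^j}$. We obtain
$$\frac1J\sum_{j=1}^J\mathbb E\big[U_{\boldsymbol\rho^j}(\boldsymbol\rho^*)-U_{\boldsymbol\rho^j}(\boldsymbol\rho^j)\big]\ \le\ 3nB\sqrt{\frac{\ln|\Lambda|}{2J}}\ \le\ \varepsilon\Delta.$$
Propositions 2 and 3 now give $\frac1J\sum_j\mathbb Ef(\mathbf x(Q^j))\ge A_f(\mathbf y)-6\varepsilon\,\mathrm{OPT}$. The best recorded point is at least as good as the average.

The algorithm computes $JTn|\Lambda|$ scores. Each score requires serving a constant number of lists of length at most $T$, at a cost of $O(\log k)$ membership queries per request. ∎

## B. Proof of Proposition 4

Take a chain $\mathbf 0=\mathbf c^0\le\dots\le\mathbf c^{|\mathbf y|}=\mathbf y$ of unit steps. Let $\phi_i(\ell)$ be the total increase of $f$ over the first $\ell$ steps in direction $i$. Each $\phi_i$ is nondecreasing, and
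$$f(\mathbf x)\ge\sum_i\phi_i(x_i)\quad\text{for all }\mathbf x\le\mathbf y,\text{ with equality on the chain.}\tag{11}$$

This is the greedy minorant of Edmonds (1970) and Bach (2019). To verify it, write
$$f(\mathbf x)=\sum_j\big[f(\mathbf x\wedge\mathbf c^j)-f(\mathbf x\wedge\mathbf c^{j-1})\big].$$
If step $j$ raises coordinate $i$ to a level of at most $x_i$, then (1), applied to $\mathbf x\wedge\mathbf c^j$ and $\mathbf c^{j-1}$, shows that the $j$th term is at least $f(\mathbf c^j)-f(\mathbf c^{j-1})$. All other terms vanish.

Ignore the coordinates with $y_i=0$, and let $\breve\phi_i$ be the convex envelope of $\phi_i$ on $[0,y_i]$. By (11),
$$A_f(\mathbf y)\ge\sum_i\int_0^1\breve\phi_i(uy_i)\,du.$$

*First bound.* Choose a chain through all the points $\lceil u\mathbf y\rceil$. A maximal linear piece $[a,b]$ of $\breve\phi_i$ has integer endpoints at which $\breve\phi_i=\phi_i$. The mean of $\breve\phi_i$ over this piece is at least $\phi_i(b)/2$, while $\phi_i(\lceil v\rceil)\le\phi_i(b)$ for all $v\in[a,b]$. Summing over pieces and coordinates, and using equality in (11), gives the bound.

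For the other two bounds, choose a chain that completes one coordinate before starting the next. Then each $\phi_i$ is, up to an additive constant, the restriction of $f$ to a line in direction $i$. Moreover, $\sum_i\phi_i(y_i)=f(\mathbf y)$.

*Second bound.* The sequence $\phi_i(\ell)-\lambda\ell^2/2$ is concave, so
$$\phi_i(\ell)\ge\frac\ell{y_i}\phi_i(y_i)-\frac\lambda2\,\ell\,(y_i-\ell).$$
The right side is convex in $\ell$, so it is also a lower bound on $\breve\phi_i$. Its mean over $[0,y_i]$ is $\phi_i(y_i)/2-\lambda y_i^2/12$.

*Third bound.* Let $g(u)=\breve\phi_i(uy_i)$, and let $\sigma$ be its last slope. The slope of each piece of $\breve\phi_i$ is the average of the increments of $\phi_i$ on that piece. Every increment is at least $\beta$ times every later one. Hence all slopes of $g$ lie in $[\beta\sigma,\sigma]$. For $d=\sqrt\beta/(1+\sqrt\beta)$,
$$\int_0^1g(u)\,du-d\,g(1)=\int_0^1(1-d-u)\,g'(u)\,du\ \ge\ \frac{\beta\sigma(1-d)^2-\sigma d^2}2=0.\qquad∎$$

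## C. Proof of Theorem 2

Let $K$ be a Lipschitz constant of $\varphi$, and note that $\varphi$ is nondecreasing. Fix an integer $m\ge2$ and a multiple $N$ of $m$. Set
$$\delta=1/m,\qquad n=11m(m+2)N,\qquad L=k-1=n^2,\qquad\psi(t)=(1-t/m)_+^m.$$
On $[0,\infty)$ the function $\psi$ is convex and nonincreasing, and $\psi\le-\psi'\le1$.

**The hidden function:** Let $O\subseteq V$ be a uniformly random set of size $(1+\delta)N$. For $S\subseteq V$, put $a=|S\cap O|/N$ and $c=|S\setminus O|/N$, and define
$$h(S)=1-\big(1-(a-\delta)_+\big)\,\psi\big(c+\min(a,\delta)\big),\qquad h_0(S)=1-\psi(|S|/N).$$

View $h$ as a continuous function of $(a,c)$. Its derivative in $a$ is $-\psi'(a+c)$ for $a<\delta$ and $\psi(c+\delta)$ for $a>\delta$. Its derivative in $c$ is $-(1-(a-\delta)_+)\,\psi'(c+\min(a,\delta))$. Both derivatives are nonnegative and nonincreasing in both variables; at $a=\delta$ this uses $\psi\le-\psi'$. So $h$ is monotone and submodular.

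We have $h(\emptyset)=0$, $h(O)=1$ and $h\le1$. Concavity in $a$ then gives
$$h(S)\ge h(S\cap O)\ge|S\cap O|/|O|.\tag{12}$$

Now fix $S$. If $|S|\ge(m+2)N$, then $c\ge m$ and $h(S)=h_0(S)=1$. Otherwise, $h(S)=h_0(S)$ unless $|S\cap O|>\delta N$. In either case,
$$\Pr[h(S)\ne h_0(S)]\ \le\ \binom{(m+2)N}{\delta N}\Big(\frac{2N}n\Big)^{\delta N}\le\Big(\frac{2e}{11}\Big)^{\delta N}\le2^{-\delta N}.\tag{13}$$

**The instance:** Let
$$R(S)=\big\lfloor L\,|O|\,h(S)\big\rfloor+|S|\,(2n-|S|).$$
Taking the floor increases each second difference $R(S+i+j)-R(S+i)-R(S+j)+R(S)$ by less than $2$, and the quadratic term contributes $-2$ to it. So $R$ is integer-valued, monotone and submodular, with $R(\emptyset)=0$. Define
$$\mathcal M=\{\mathbf x\in\mathcal X:\mathbf x(S)\le R(S)\text{ for all }S\},\qquad f(\mathbf x)=\hat h\big(\varphi(\mathbf x/L)\big).$$

The superlevel sets of a join and a meet are the union and the intersection of the superlevel sets. Hence $f$ is monotone and lattice submodular. The same formula defines a convex function on $[0,L]^V$, because $\hat h$ is convex and nondecreasing and $\varphi$ is convex. This proves property 1.

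By (12), the point $\mathbf y=L\mathbf 1_O$ is in $\mathcal M$. It is optimal, since $f(\mathbf y)=1$ and $f\le1$. Convexity gives $\breve f_{\mathbf y}(u\mathbf y)\ge\hat h(\varphi(u)\mathbf 1_O)=\varphi(u)$, with equality when $uL$ is an integer. This proves property 2.

**The algorithm does not see $O$:** A value query can be answered with $n$ evaluations of $h$. A membership query can be answered with $\mathrm{poly}(n)$ evaluations of $h$, by minimizing $R(S)-\mathbf x(S)$ with the deterministic algorithm of Schrijver (2000). So we may regard the algorithm as querying only $h$. We also let it query the sets $S_1,\dots,S_n$, where $S_j$ contains the $j$ largest coordinates of its output $\mathbf x$, with ties broken by index.

Choose $\kappa$ so that $\kappa n=\delta N/2$. Fix the random bits of the algorithm and run it with $h_0$ in place of $h$, cutting it off at its query limit. This run queries at most $\mathrm{poly}(n)\,2^{\delta N/2}$ sets, none of which depends on $O$. By (13), with probability $1-o(1)$ the functions $h$ and $h_0$ agree on all of them. In that event the true run is identical, and in particular $h(S_j)=h_0(S_j)$ for every $j$.

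**Bounding the output:** Assume this event. Let $z_1\ge\dots\ge z_n$ be the coordinates of $\mathbf x/L$. Let $v_j\in[0,1]$ be the mean of $-\psi'$ over $[(j-1)/N,\,j/N]$. The sequence $v_j$ is nonincreasing, and $h(S_j)=\frac1N\sum_{i\le j}v_i$. The definition of $f$ and the constraints $\mathbf x(S_j)\le R(S_j)$ give
$$f(\mathbf x)=\frac1N\sum_jv_j\,\varphi(z_j),\qquad\sum_{i\le j}(z_i-v_i)\le\delta N+1\quad\text{for all }j.$$

Let $\varphi'$ be a nondecreasing choice of subgradients with values in $[0,K]$. Then $\varphi(z_j)\le\varphi(v_j)+\varphi'(z_j)(z_j-v_j)$. The sequence $v_j\varphi'(z_j)$ is nonincreasing and lies in $[0,K]$, so summation by parts yields
$$f(\mathbf x)\ \le\ \frac1N\sum_jv_j\,\varphi(v_j)+K\Big(\delta+\frac1N\Big).$$

The function $v\varphi(v)$ is convex. Jensen's inequality and the substitution $v=-\psi'(t)=(1-t/m)^{m-1}$ give
$$\frac1N\sum_jv_j\,\varphi(v_j)\ \le\ \int_0^m-\psi'(t)\,\varphi\big(-\psi'(t)\big)\,dt\ =\ \frac m{m-1}\int_0^1v^{1/(m-1)}\varphi(v)\,dv.$$

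Since $f\le1$ also outside the event, we conclude that
$$\mathbb Ef(\mathbf x)\ \le\ \int_0^1\varphi(v)\,dv+\frac1{m-1}+\frac Km+\frac KN+o(1).$$
Choosing first $m$ and then $N$ large enough proves property 3. ∎
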